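# Vanishing Edgeworth expansions for bounded functionals of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the central limit theorem can hold for a functional $f$ of a stationary Markov chain, with $|f|\le M$ and asymptotic variance one. For large $M$ we construct chains with a one-step Doeblin minorization whose total variation error is at most $\exp\{-(\frac12-o(1))M^2n\}$. The constant $\frac12$ is optimal. Under the two-sided bound $\alpha\mu\le P(x,\cdot)\le\beta\mu$, the error is at least of order $n^{-N/2}$ for some $N\le\beta e^{(1+o(1))M^2}$. For $\beta\ge2$, large $M$ and suitably small $\alpha$, there are examples with error $O(n^{-N/2})$ and $N\ge\beta e^{(1/2-o(1))M^2}$.

## 1. Introduction

Take a stationary, uniformly ergodic Markov chain $\{\xi_k\}_{k\ge0}$ with phase space $\mathbb S$, transition kernel $P(x,A)$ and marginal law $\pi$. Put $X_k=f(\xi_k)$ and $S_n=X_1+\dots+X_n$. We call $f$ *$M$-admissible* if
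$$|f|\le M,\qquad \mathrm EX_0=0,\qquad \sigma^2=\lim_n n^{-1}\mathrm ES_n^2=1 .$$
Let $\mathfrak N$ be the standard normal distribution function, and let
$$\Delta_n=\sup_z\big|\mathrm P[S_n<z\sqrt n]-\mathfrak N(z)\big|,\qquad 
\Delta_n^*=\sup_{A\ \rm Borel}\Big|\mathrm P[S_n/\sqrt n\in A]-\int_A d\mathfrak N\Big| .$$

Building on Nagaev (1957, 1961), Szewczak (2008) expanded the operators
$$(\mathbf K_{n,z}g)(x)=\mathrm E_x[g(\xi_n);\,S_n<z\sqrt n\,]$$
in powers of $n^{-1/2}$, assuming a two-sided bound on $P$. Taking $g=1$ and integrating against $\pi$ gives the scalar Edgeworth expansion. Expansions in wider settings are due to Hervé and Pène (2010), Fernando and Liverani (2018), and Dolgopyat and Hafouta (2021). These works estimate the remainder. We ask how many of the correction terms can vanish, that is, how small $\Delta_n$ itself can be.

For independent summands the answer is elementary. If the first $2d$ moments of $X_0$ are Gaussian, then $2d-1=\mathrm EX_0^{2d}/\mathrm EX_0^{2d-2}\le M^2$. So some term of order $n^{-N/2}$ with $N\le M^2+1$ survives. For dependent summands the only evident obstacle is $|S_n|\le Mn$, which gives
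$$\Delta_n^*\ge\Delta_n\ge1-\mathfrak N(M\sqrt n).\tag{1}$$

We show that a Doeblin chain can nearly attain the exponent in (1). Under Szewczak's two-sided bound this is impossible, but the number of vanishing terms can still be exponential in $M^2$. I know of no earlier bounded functional of a Doeblin chain with a superpolynomial rate, and of no earlier bound on this number.

The construction starts from a known model, a coordinate of the random flight in $\mathbb R^4$, whose velocities have the semicircle law. See Orsingher and De Gregorio (2007) for its explicit distribution, De Gregorio and Macci (2012) for its large deviations, and Proesmans, Toral and Van den Broeck (2018) for its phase transition. This flight has a quadratic rate function, but the two ends of the trajectory leave a correction of order $1/n$. Our main task is to cancel all such corrections while keeping boundedness and uniform ergodicity.

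Section 2 states the results. Section 3 studies the characteristic operator of a random flight. The theorems are proved in Section 4.

## 2. The main results

For bounded $f$ and complex $t$, the characteristic operator is $(\mathbf P_tg)(x)=\int e^{tf(y)}g(y)P(x,dy)$. We write $\mathbf P=\mathbf P_0$. By Nagaev's method (analytic perturbation theory; see Kato, 1976, Ch. VII), there is $q<1$ such that
$$\mathrm Ee^{tS_n}=c(t)\lambda(t)^n+O(q^n)\tag{2}$$
uniformly for $t$ near $0$. Here $\lambda(t)$ is the principal eigenvalue of $\mathbf P_t$, and $c(t)=\pi(\mathbf\Pi_t1)$, where $\mathbf\Pi_t$ is the corresponding projection. Both functions are analytic and equal $1$ at $0$. Since $\mathrm ES_n=n\mathrm EX_0$, we have $c'(0)=0$. As $\mathbf\Pi_t$ is a contour integral of the resolvent, the Taylor coefficients of $\lambda$ and $c$ depend continuously on $\mathbf P$ in operator norm when $f$ is fixed.

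**Condition $(\Psi)$.** *There are a probability measure $\mu$ and constants $0<\alpha\le\beta<\infty$ such that $\alpha\mu\le P(x,\cdot)\le\beta\mu$ for all $x$.*

We use one consequence of Theorem 1 in Szewczak (2008). Suppose that $(\Psi)$ holds, that $f$ is bounded, and that Cramér's condition $\limsup_{|\theta|\to\infty}|\int e^{i\theta f}d\mu|<1$ holds. Then, for $k>3$,
$$\log\lambda(t)=\tfrac{t^2}2+O(t^{k+1}),\quad c(t)=1+O(t^{k+1})\quad\Longrightarrow\quad\Delta_n=o(n^{-(k-2)/2}).\tag{3}$$

The first theorem keeps only the lower half of $(\Psi)$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $M_0$ with the following property. For each $M\ge M_0$ there are a chain, a probability measure $\mu$ and an $M$-admissible $f$ such that $P(x,\cdot)\ge(1-\eta)\mu$ for all $x$, and*
$$\Delta_n^*\le\exp\{-(1-\eta)M^2n/2\}\qquad\text{for all }n\ge1 .$$

By (1), the factor $1-\eta$ in the exponent cannot be replaced by a number greater than $1$. The upper half of $(\Psi)$ excludes such examples.

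**Theorem 2.** *Suppose that $(\Psi)$ holds and $f$ is $M$-admissible. Then $\liminf_n n^{N/2}\Delta_n>0$ for some integer*
$$1\le N\le\beta\exp\{M^2+5(M+1)^{2/3}\}.$$

This bound does not involve $\alpha$ and needs no Cramér condition. Both the factor $\beta$ and the exponential growth in $M^2$ are necessary.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $M_0$ with the following property. Let $M\ge M_0$ and $\beta\ge1+\eta$. There are a chain satisfying $(\Psi)$ with this $\beta$ and some $\alpha>0$, and an $M$-admissible $f$ satisfying Cramér's condition, such that*
$$\Delta_n=O(n^{-N/2}),\qquad N\ge\beta\exp\{(1-\eta)M^2/2\}.$$

Let $N(\beta,M)$ be the supremum of those $N$ for which $\Delta_n=O(n^{-N/2})$ is possible for an $M$-admissible $f$ under $(\Psi)$, with upper constant $\beta$ and any $\alpha>0$. Theorems 2 and 3 give the following.

**Corollary 1.** *For each fixed large $M$, $N(\beta,M)\asymp\beta$ as $\beta\to\infty$. As $M\to\infty$, uniformly in $\beta\ge2$,*
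$$\beta e^{(1/2-o(1))M^2}\le N(\beta,M)\le\beta e^{(1+o(1))M^2}.$$

We do not determine the constant between $\frac12$ and $1$. We also give no lower estimate for $\alpha$ in Theorem 3.

These cancellations occur only in the scalar form. By the proof of Lemma 3 in Szewczak (2008), the derivative of $\mathbf\Pi_t$ at $0$ maps a centred $g$ to the constant $\pi(f\sum_{k\ge0}\mathbf P^kg)$. For $g=f-\mathbf Pf$ this constant is $\pi(f^2)>0$. So the $n^{-1/2}$ term of the operator expansion never vanishes, even in Theorem 1, where every scalar correction does.

## 3. The characteristic operator of a random flight

Fix numbers
$$0<b<b'<a_1<a_2<a_3<a_0=1,\qquad \sqrt{a_3}<\rho<1 .$$
Let $\nu$ be a probability measure on $\mathbb X=\{a_0,a_1,a_2,a_3\}\times[-2,2]$. Its restriction to $\{a_j\}\times[-2,2]$, viewed as a measure on $[-2,2]$, is called its $j$-th component. The total variation norm of a measure is written $\|\cdot\|$.

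The *flight* $(\chi_u)_{u\ge0}$ stays at $(a,v)$ for an exponential time of rate $a$, called a run. It then draws a new state from $\nu$. Let $Y_u$ be the integral of the velocity $v$ over $[0,u]$. Put
$$B(s,t)=\int\frac{d\nu}{a+s-tv},\quad F(s,t)=\int\frac{a\,d\nu}{a+s-tv},\quad D(s,t)=\int\frac{a\,d\nu}{(a+s-tv)^2}=-\partial_sF .$$
The stationary law of the flight is $\nu/(aB(0,0))$. Unless stated otherwise, the flight starts from this law.

Let $W_0,W_1,\dots$ be independent copies of a variable $W\in[0,K]$, independent of the flight. For $L>0$, the *sampled chain* is
$$\xi_n=\big(\chi_{nL},\ W_n,\ Y_{nL}-Y_{(n-1)L}+W_n-W_{n-1}\big),\qquad n\ge1.$$
It is a stationary Markov chain whose transition law depends only on the first two coordinates. It is uniformly ergodic because all rates are at least $a_1$. Let $f$ be the third coordinate divided by $\sqrt{2L}$. Then
$$|f|\le\frac{2L+K}{\sqrt{2L}},\qquad S_n=\frac{Y_{nL}+W_n-W_0}{\sqrt{2L}}.\tag{4}$$
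Write $m(t)=\mathrm Ee^{tW}$.

**Lemma 1.** *Let $\Lambda(t)$ be the analytic solution of $F(\Lambda(t),t)=1$ with $\Lambda(0)=0$. For the sampled chain and small $t$,*
$$\log\lambda(\sqrt{2L}\,t)=L\Lambda(t),\qquad c(\sqrt{2L}\,t)=\frac{m(t)m(-t)B(\Lambda(t),t)^2}{B(0,0)D(\Lambda(t),t)}.$$

*Proof of Lemma 1.* The solution exists because $F(0,0)=1$ and $D(0,0)>0$. By the Feynman–Kac formula, $\mathrm E_x[e^{tY_L}g(\chi_L)]=(e^{L\mathbf G_t}g)(x)$, where
$$\mathbf G_tg=(tv-a)g+a\,\nu(g).$$
For $s=\Lambda(t)$, the function $a/(a+s-tv)$ and the measure $\nu/(a+s-tv)$ are right and left eigenvectors of $\mathbf G_t$ with eigenvalue $s$. Thus $e^{Ls}$ is the principal eigenvalue of $e^{L\mathbf G_t}$.

The function has stationary mean $B/B(0,0)$, the measure has mass $B$, and their pairing is $D$. Hence
$$\mathrm Ee^{tY_{nL}}=\frac{B^2}{B(0,0)D}\,e^{nLs}+O(q^n).$$
Now multiply by $m(t)m(-t)$ and compare with (2). ∎

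Let $\mathrm{sc}(dv)=(2\pi)^{-1}\sqrt{4-v^2}\,dv$ and $\nu_*=\delta_1\otimes\mathrm{sc}$. For $\nu_*$, the computations below give $\Lambda(t)=t^2$ and $B^2/(B(0,0)D)=1-t^2$. An exponential $W$ would cancel this factor, but it is unbounded. The next lemma uses the three slower rates to absorb the truncation error exactly.

**Lemma 2.** *For every $\delta>0$ there are a bounded $W\ge0$ and a probability measure $\nu$ with $\|\nu-\nu_*\|<\delta$ such that*
$$F(t^2,t)=1,\qquad m(t)m(-t)B(t^2,t)^2=B(0,0)D(t^2,t)\qquad(|t|<\sqrt{a_1}).\tag{5}$$
*The $j$-th component of $\nu$ is carried by $(-2\sqrt{a_j},2\sqrt{a_j})$ and has a positive density there. We may require either that $W$ have a bounded density, or that it take finitely many values.*

*Proof of Lemma 2.* Put $Q=a-tv+t^2$. When $|v|\le2\sqrt a$, it has no zeros in $|t|<\sqrt a$. Moreover,
$$\partial_t(t/Q)=(a-t^2)/Q^2.\tag{6}$$
We first construct $\nu$ without normalizing it. Let $\varepsilon\in(0,1)$ and $\bar a=(a_1+a_2+a_3)/3$.

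*Component $0$.* For $a=1$ we have $1/Q=\sum_kU_k(v/2)t^k$. The Chebyshev polynomials $U_k(v/2)$ are orthonormal for $\mathrm{sc}$, and $U_2(v/2)=v^2-1$. Take the positive measure $\nu_0=(1+\varepsilon\bar a(v^2-1))\,\mathrm{sc}$. By orthonormality and (6),
$$\int\frac{d\nu_0}Q=1+\varepsilon\bar at^2,\qquad\int\frac{d\nu_0}{Q^2}=\frac{1+3\varepsilon\bar at^2}{1-t^2}.$$

*Components $1,2,3$.* Define the Gegenbauer polynomials by $(1-2yr+r^2)^{-2}=\sum_kC_k(y)r^k$. They are orthogonal for the probability measure $\omega$ on $[-1,1]$ proportional to $(1-y^2)^{3/2}dy$. They satisfy
$$h_k:=\int C_k^2\,d\omega=\frac{(k+1)(k+3)}3,\qquad \max_{[-1,1]}|C_k|=\frac{k+2}2\,h_k$$
(Szegő, 1975, §§4.7 and 7.33).

Let $g(t)=\sum_kg_kt^k$ have real coefficients and be analytic on $|t|\le\rho$. Define $\nu_j[g]$ as the image, under $y\mapsto v=2\sqrt{a_j}\,y$, of the signed measure
$$a_j^2\sum_kg_k\,a_j^{k/2}\,h_k^{-1}C_k(y)\,\omega(dy).$$
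By Cauchy's estimates, the density here with respect to $\omega$ is bounded by a constant times $\max_{|t|\le\rho}|g|$. Orthogonality gives
$$\int Q^{-2}d\nu_j[g]=g(t)\qquad(|t|<\sqrt{a_j}).$$
By (6), the contributions of $\nu_j[g]$ to $(tF(t^2,t))'$, $(tB(t^2,t))'$ and $D(t^2,t)$ are therefore $a_j(a_j-t^2)g$, $(a_j-t^2)g$ and $a_jg$.

Let $\ell_1,\ell_2,\ell_3$ be the Lagrange basis polynomials for the nodes $a_1,a_2,a_3$. Then $\sum_ja_j^i\ell_j(t^2)=t^{2i}$ for $i=0,1,2$. So, for any $\Theta$ with real coefficients that is analytic on $|t|\le\rho$,
$$\text{the measures }\nu_j[\ell_j(t^2)\Theta]\text{ together contribute }(0,\,0,\,t^2\Theta)\text{ to }(F,B,D)(t^2,t).\tag{7}$$

Take $\nu_j=\nu_j[\varepsilon+\ell_j(t^2)\Theta]$ for $j=1,2,3$. Put $B_0=1+3\varepsilon\bar a$ and $\kappa=\sqrt{\varepsilon(1-\bar a)/B_0}<1$. Adding the four components, we obtain at $s=t^2$
$$F=1+\varepsilon(a_1^2+a_2^2+a_3^2),\qquad B=B_0(1-\kappa^2t^2),\qquad D=\frac{B_0}{1-t^2}+t^2\Theta .$$
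The second identity in (5) therefore holds if
$$\Theta(t)=\frac{B_0}{t^2}\Big[(1-\kappa^2t^2)^2m(t)m(-t)-\frac1{1-t^2}\Big].$$
This function is analytic in $|t|<1$, since the bracket is even and vanishes at $0$.

*Positivity.* Let $W_\infty=e_0+\kappa(e_1+e_2)$, where the $e_i$ are independent standard exponential variables. Its moment generating function is $(1-t)^{-1}(1-\kappa t)^{-2}$, for which the bracket vanishes identically.

Let $W$ be either $W_\infty$ conditioned on $W_\infty\le K$, or $\min(K,\lfloor KW_\infty\rfloor/K)$. The first has a bounded density and the second has finitely many values. In both cases, dominated convergence shows that $\Theta\to0$ uniformly on $|t|\le\rho$ as $K\to\infty$. For large $K$, the density defining $\nu_j$ thus lies between $\varepsilon a_j^2/2$ and $2\varepsilon$.

Finally, divide $\nu$ by its mass $F(0,0)$. This gives the first identity in (5) and preserves the second, which is homogeneous in $\nu$. Since $\|\nu-\nu_*\|=O(\varepsilon)$, it remains to take $\varepsilon$ small. ∎

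To reach the exponent in Theorem 1 we need an estimate at all frequencies.

**Lemma 3.** *Let $\nu$ and $W$ be as in Lemma 2, with $\delta$ small enough, and put $b_1=(b+b')/2$. There is $C$ such that, for all $u>0$ and $\theta\in\mathbb R$,*
$$\big|\mathrm Ee^{i\theta(Y_u+W_1-W_0)}-1_{\{\theta^2\le b_1\}}e^{-\theta^2u}\big|\le Ce^{-bu}|m(i\theta)|^2 .$$

*Proof of Lemma 3.* Throughout, $t=i\theta$. Set $r=b'$ if $\theta^2\le b_1$, and $r=b$ otherwise. Then $|\theta^2-r|\ge(b'-b)/2$.

Let $F_*$ be the function $F$ for $\nu_*$. The quadratic equation for the Stieltjes transform of $\mathrm{sc}$ reads
$$1+s=1/F_*-\theta^2F_*\qquad(\operatorname{Re}s>-1).\tag{8}$$
On the line $\operatorname{Re}s=-r$, its real part is
$$1-r=(|F_*|^{-2}-\theta^2)\operatorname{Re}F_* .$$
If $F_*$ were close to $1$, then $\theta^2$ would be close to $r$. Hence $|1-F_*|\ge c_0$ on this line, for some $c_0\in(0,\frac12)$ independent of $\theta$. Equation (8) and its derivative also show that $1-F_*$ can vanish only at $s=-\theta^2$, and only to first order.

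For $\operatorname{Re}s\ge-b'$ we have $|F-F_*|\le\delta/(a_1-b')$. Choose $\delta$ so that this is less than $c_0/2$. For fixed $\theta$, $F_*\to0$ as $|s|\to\infty$. Apply Rouché's theorem on large half-discs. In $\operatorname{Re}s>-r$, the function $1-F$ has no zero if $\theta^2>b_1$, and at most one, counted with multiplicity, if $\theta^2\le b_1$. In the latter case, (5) shows that $s=-\theta^2$ is such a zero.

The first run lasts beyond time $u$ with probability at most $e^{-a_1u}$. Let $\varphi(u)$ be the expectation of $e^{i\theta Y_u}$ on the complementary event. This function is bounded and continuous. Summing over the number of runs gives, for $\operatorname{Re}s>0$,
$$\int_0^\infty e^{-su}\varphi(u)\,du=\frac B{B(0,0)}\sum_{k\ge0}F^kB=\frac{B^2}{B(0,0)(1-F)}.$$
For fixed $\theta$, the right side is $O(|s|^{-2})$ at infinity. We may therefore invert the transform and move the contour to $\operatorname{Re}s=-r$.

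On that line $|1-F|\ge c_0/2$. Also $B(0,0)\ge1$, and by Jensen's inequality
$$\int_{\mathbb R}|B(-r+iy,i\theta)|^2dy\le\int d\nu\int_{\mathbb R}\frac{dy}{(a-r)^2+(y-\theta v)^2}\le\frac{\pi}{a_1-b'} .$$
Consequently, uniformly in $\theta$ and $u$,
$$\mathrm Ee^{i\theta Y_u}=1_{\{\theta^2\le b_1\}}\frac{B(-\theta^2,i\theta)^2}{B(0,0)D(-\theta^2,i\theta)}\,e^{-\theta^2u}+O(e^{-bu}).$$
Multiply by $|m(i\theta)|^2$ and use (5). ∎

The last lemma compares the transition laws from different states.

**Lemma 4.** *There are a weakly open set $\mathcal U\ni\nu_*$ of probability measures on $\mathbb X$ and a constant $C$ with the following property. Given $\eta>0$ and $K$, there is $L_0$ such that, for $L\ge L_0$, $\nu\in\mathcal U$ and $W\in[0,K]$, the kernel of the sampled chain is a sum $P(x,\cdot)=\Gamma_x+\Gamma'_x$ of nonnegative measures with*
$$\Gamma_-\le\Gamma_x\le\Gamma_+,\qquad\|\Gamma_-\|\ge1-\eta,\qquad\|\Gamma_+\|\le1+\eta,\qquad\|\Gamma_x'\|\le Ce^{-bL}.$$
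*The nonnegative measures $\Gamma_\pm$ do not depend on $x$, and the image of $\Gamma_-$ under $f$ is absolutely continuous.*

*Proof of Lemma 4.* We use the usual splitting. Generate the redraws by two clocks, of rates $a_1$ and $a-a_1$, and let $T$ be the first ring of the first clock. The law of $T$ does not depend on the initial state. At time $T$ the flight restarts from $\nu$, independently of the past.

Group the runs after $T$ into consecutive pairs, of total durations $\tau_1,\tau_2,\dots$. If both runs of the $i$-th pair have rate $1$, and their velocities are $v,v'$, put $H_i=|v-v'|\tau_i$. Otherwise put $H_i=0$. In the first case, given $v$, $v'$ and $\tau_i$, the duration of the first run is uniform on $[0,\tau_i]$. The displacement during the pair is then uniform on an interval of length $H_i$.

The vectors $(\tau_i,H_i)$ are i.i.d. Let $H$ be the largest $H_i$ among the pairs completed by time $L$, with $H=0$ if there are none.

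For $y>0$,
$$\mathrm P[H_1>y]=\iint1_{\{a=a'=1\}}e^{-y/|v-v'|}\,d\nu\,d\nu .\tag{9}$$
This is weakly continuous in $\nu$. For $\nu=\nu_*$ it tends to $1$ as $y\to0$.

Put $C_0=(a_1/(a_1-b'))^2$, so that $\mathrm Ee^{b'\tau_1}\le C_0$. Choose $p_0\in(0,\frac12)$ with $C_0p_0^{1-b/b'}\le\frac12$. Then choose $h>0$ so that the open set $\mathcal U=\{\nu:\mathrm P[H_1\le h]<p_0\}$ contains $\nu_*$.

For $\nu\in\mathcal U$, Hölder's inequality gives $\mathrm E[e^{b\tau_1};H_1\le h]\le\frac12$. If $I$ is the first index with $H_I>h$, it follows that $\mathrm Ee^{b(\tau_1+\dots+\tau_I)}\le2C_0$. Hence
$$\mathrm P[H\le h]=\mathrm P[T+\tau_1+\dots+\tau_I>L]\le Ce^{-bL}.\tag{10}$$
For $y\ge h$, Jensen's inequality in (9) gives $\mathrm P[H_1>y]\ge2^{-y/h}$. So, for every $k$,
$$\mathrm P[H\le y]\le(1-2^{-y/h})^k+\frac{2k+1}{a_1L}.$$
Thus $H\to\infty$ in probability as $L\to\infty$, uniformly on $\mathcal U$.

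Let $\Gamma_x$ and $\Gamma_x'$ be the parts of $P(x,\cdot)$ on $\{H>h\}$ and $\{H\le h\}$. The bound on $\Gamma'_x$ is (10).

On $\{H>h\}$, select the first completed pair with $H_i=H$. The selection does not depend on how that pair's duration is divided between its two runs. The third coordinate of $\xi_1$ can therefore be written as $R+V+H\zeta$, where:

- $R=Y_T-W_0$, so that $|R|\le\varrho:=2T+K$;
- $\zeta$ is uniform on $[0,1]$ and independent of $(R,T,H,V,\chi_L,W_1)$;
- the law of $(T,H,V,\chi_L,W_1)$ on this event does not depend on $x$.

Put $I_+=[V-\varrho,V+H+\varrho]$ and $I_-=[V+\varrho,V+H-\varrho]$, the latter possibly empty. Define
$$\Gamma_\pm(A)=\mathrm E\Big[H^{-1}\int_{I_\pm}1_A(\chi_L,W_1,y)\,dy;\ H>h\Big].$$
Then $\Gamma_-\le\Gamma_x\le\Gamma_+$. With $\epsilon_L=\mathrm E[2\varrho/H;H>h]$, we have
$$\|\Gamma_+\|\le1+\epsilon_L,\qquad\|\Gamma_-\|\ge\mathrm P[H>h]-\epsilon_L .$$
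By the Cauchy–Schwarz inequality, $\epsilon_L\to0$ uniformly on $\mathcal U$. ∎

## 4. Proofs

*Proof of Theorem 1.* Take $b\in(1-\eta,1)$. Choose $\nu\in\mathcal U$ and $W$ as in Lemmas 2 and 3, with $W$ having a bounded density. For large $M$, let $L$ be the larger solution of
$$(2L+K)/\sqrt{2L}=M,\qquad\text{so that}\quad L=M^2/2-O(1).\tag{11}$$
By (4), the sampled chain has $|f|\le M$. Lemma 4 gives the minorization, with $\mu=\Gamma_-/\|\Gamma_-\|$.

By Plancherel's theorem, $|m(i\theta)|^2$ is integrable. Lemma 3 and Fourier inversion show that, for $u\ge1$, the density of $Y_u+W_1-W_0$ differs from the centred normal density of variance $2u$ by at most $Ce^{-bu}$.

The positive part of this difference vanishes outside $[-2u-K,2u+K]$. Integrating it, with $u=nL$, gives
$$\Delta_n^*\le C\,nL\,e^{-bnL},$$
where $C$ does not depend on $n$ or $L$. By (11) and $b>1-\eta$, this is at most $e^{-(1-\eta)M^2n/2}$ for all $n\ge1$, once $M$ is large.

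Finally, this estimate and $|S_n|\le Mn$ give $\mathrm ES_n\to0$ and $\mathrm ES_n^2/n\to1$. Hence $f$ is $M$-admissible. ∎

*Proof of Theorem 2.* By $(\Psi)$, $\mathbf P$ acts on $L^2(\mu)$ with a kernel $0\le p\le\beta$. Thus $\iint p^2\,d\mu\,d\mu\le\beta$. The operator $\mathbf T(t)=e^{-t^2/2}\mathbf P_t$ is therefore Hilbert–Schmidt, and for real $x,y$,
$$\|\mathbf T(x+iy)\|_{HS}^2\le\beta e^{2M|x|-x^2+y^2}\le\beta e^{M^2+y^2}.\tag{12}$$

Let $z_i(t)$ be its nonzero eigenvalues, counted with algebraic multiplicity. We use two standard facts (Simon, 2005, Chs. 1 and 9). First, $\sum_i|z_i|^2\le\|\mathbf T\|_{HS}^2$. Second, the Carleman determinant
$$\mathcal D(t)=\prod_i(1-z_i(t))e^{z_i(t)}$$
is entire. Since $|(1-z)e^z|\le e^{|z|^2/2}$, we have $\log|\mathcal D|\le\frac12\|\mathbf T\|_{HS}^2$.

At $t_0=2M+2$, the norm of $\mathbf T(t_0)$ on $L^\infty(\mu)$ is at most $e^{-2}$. Eigenfunctions with nonzero eigenvalue are bounded, because the kernel is bounded. Hence $|z_i(t_0)|\le\frac12$. For such $z$ we have $\log|(1-z)e^z|\ge-|z|^2$. By (12),
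$$\log|\mathcal D(t_0)|\ge-\beta e^{-4}\ge-\beta/2.\tag{13}$$

Near $0$, one of the $z_i(t)$ equals $e^{-t^2/2}\lambda(t)$. Therefore $|\mathcal D(t)|\le C|1-e^{-t^2/2}\lambda(t)|$ there. By (13), $\mathcal D\not\equiv0$. So $\log\lambda(t)-t^2/2$ has a zero of some finite order $k\ge3$ at $0$, and $\mathcal D$ vanishes there to order at least $k$.

For $y>0$, the map $t\mapsto\tanh(\pi t/(4y))$ takes the strip $|\operatorname{Im}t|<y$ conformally onto the unit disc. The Schwarz lemma, (12) and (13) give
$$-\frac\beta2\le\frac\beta2e^{M^2+y^2}+k\log\tanh\frac{\pi t_0}{4y}.$$
Use $-\log\tanh x\ge2e^{-2x}$ and take $y=(M+1)^{1/3}$. This yields
$$k\le\frac\beta2\exp\Big\{M^2+y^2+\frac{\pi(M+1)}y\Big\}\le\beta\exp\{M^2+5(M+1)^{2/3}\}.$$

Write $\log c(t)=\sum_{j\ge1}c_jt^j$ and $\log\lambda(t)=t^2/2+\sum_{j\ge1}\lambda_jt^{j+2}$. Let $N$ be the first index for which $\mathfrak P(t)=c_Nt^N+\lambda_Nt^{N+2}$ is not zero. Then $N\le k-2$. By (2), locally uniformly in $\theta$,
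$$n^{N/2}\big(\mathrm Ee^{i\theta S_n/\sqrt n}-e^{-\theta^2/2}\big)\to\mathfrak P(i\theta)e^{-\theta^2/2}.$$

Choose $\psi\in C_c^\infty(\mathbb R)$ whose integral against this limit is nonzero, and put $G(z)=\int e^{i\theta z}\psi(\theta)\,d\theta$. Then $n^{N/2}\big(\mathrm EG(S_n/\sqrt n)-\int G\,d\mathfrak N\big)$ has a nonzero limit. Integration by parts bounds its modulus by $n^{N/2}\Delta_n\int|G'|$. The theorem follows. ∎

*Proof of Theorem 3.* Take $b\in(1-\eta,1)$. Choose $\nu\in\mathcal U$ and a finitely valued $W$ by Lemma 2, and define $L$ by (11). We first make the set of velocities finite, which gives the upper bound in $(\Psi)$. We then add the lower bound and restore the cancellations.

*Step 1: finitely many velocities.* Replace each component of $\nu$ by its $d$-point Gauss quadrature. This has distinct nodes in $(-2,2)$, positive weights, and the same moments up to order $2d-1$ (Szegő, 1975, §3.4). The resulting measures converge weakly to $\nu$. They therefore lie in $\mathcal U$ for $d\ge d_0$, where $d_0\ge5$ does not depend on $M$ or $\beta$.

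Put $k=d-1$. Introduce a parameter $w\in\mathbb R^{2k-1}$, consisting of the coefficients of two real polynomials
$$\phi(t)=\sum_{i=1}^k\phi_it^i,\qquad\vartheta(t)=\sum_{i=0}^{k-2}\vartheta_it^i .$$
Form $\nu^w$ from $\nu$ by adding $\sum_i\phi_iU_i(v/2)\,\mathrm{sc}(dv)$ to component $0$, and $\nu_j[\ell_j(t^2)\vartheta]$ to component $j=1,2,3$. By (7), this adds $\phi(t)$ to $F(t^2,t)$. In particular, the mass remains $1$. When $\phi=0$, it leaves $B(t^2,t)$ unchanged and adds $t^2\vartheta(t)$ to $D(t^2,t)$.

Keep the quadrature nodes fixed, and choose their weights to match the moments of orders $0,\dots,k$ of each component of $\nu^w$. These are nonsingular Vandermonde systems. The weights are affine in $w$ and equal the Gauss weights at $w=0$. For small $w$ they define a probability measure in $\mathcal U$. Let $P_w$ be the kernel of its sampled chain, with the flight restricted to the $4d$ nodes. The phase space and $f$ do not depend on $w$, and $|f|\le M$.

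Let $\Phi_0(w)\in\mathbb R^{2k-1}$ list, for this chain, the coefficients of $t,\dots,t^k$ in $\log\lambda(t)-t^2/2$ and those of $t^2,\dots,t^k$ in $c(t)$. By Lemma 1, these are smooth functions of the moments of order at most $k$. They can thus be computed from $\nu^w$. By (5), $\Phi_0(0)=0$.

At $w=0$, the first variation of $\Lambda(t)$ is $\phi(t)/D(t^2,t)$. When $\phi=0$, the first variation of $c(\sqrt{2L}\,t)$ is $-t^2\vartheta(t)/D(t^2,t)$. Since $D(0,0)>0$, the derivative $A=\Phi_0'(0)$ is triangular with nonzero diagonal. Hence $A$ is invertible.

*Step 2: the upper bound.* The measure $P_w(x,\cdot)$ depends only on the first two coordinates of $x$. These take $4d\,n_W$ values, where $n_W$ is the number of values of $W$. Let $\Gamma^w$ be the least measure dominating these finitely many transition laws. Lemma 4, applied with $\eta/2$, gives for large $M$
$$1\le\|\Gamma^w\|\le1+\eta/2+C'd\,e^{-bL},$$
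where $C'$ depends only on $\eta$. Choose
$$d=\lfloor\beta\eta e^{bL}/(4C')\rfloor .$$
Then $d\ge d_0$ for large $M$. Since $\beta\ge1+\eta$, we have $1+\eta/2\le\beta(1-\eta/4)$, and so $\|\Gamma^w\|\le\beta$.

Put $\mu_w=\Gamma^w/\|\Gamma^w\|$. Then $P_w(x,\cdot)\le\beta\mu_w$. As $\Gamma^w\ge\Gamma_-$, the law of $f$ under $\mu_w$ has a nonzero absolutely continuous part. Cramér's condition therefore holds.

*Step 3: the lower bound.* For $\alpha\in[0,1]$ set
$$P_{w,\alpha}(x,\cdot)=(1-\alpha)P_w(x,\cdot)+\alpha\mu_w .$$
For $\alpha>0$, this kernel satisfies $(\Psi)$ with constants $\alpha$ and $\beta$. Let $\Phi_\alpha(w)$ be its list of Taylor coefficients, defined as in Step 1.

Two flights with different weights can be coupled until a redraw differs, and the expected number of redraws in $[0,L]$ is at most $L$. So $P_w(x,\cdot)$ is continuous in $w$ in total variation, uniformly in $x$. The same holds for the finite maximum $\Gamma^w$, and hence for $\mu_w$. It follows that $\Phi_\alpha(w)$ is jointly continuous in $(\alpha,w)$.

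Choose $r>0$ so small that the preceding construction applies on the ball $|w|\le r$, and that $|w-A^{-1}\Phi_0(w)|\le r/2$ there. For small $\alpha>0$, the map $w\mapsto w-A^{-1}\Phi_\alpha(w)$ sends this ball into itself. Brouwer's theorem gives a point $w$ with $\Phi_\alpha(w)=0$.

For the stationary chain with this kernel $P_{w,\alpha}$, using also $c'(0)=0$, we have
$$\log\lambda(t)=t^2/2+O(t^{k+1}),\qquad c(t)=1+O(t^{k+1}).$$
Thus $f$ is $M$-admissible, and (3) gives $\Delta_n=o(n^{-N/2})$ with $N=d-3$. By (11) and $b>1-\eta$, we have $N\ge\beta e^{(1-\eta)M^2/2}$ for all $M\ge M_0(\eta)$. ∎

## References

De Gregorio, A., Macci, C., 2012. Asymptotic results for random flights. arXiv:1211.6962.

Dolgopyat, D., Hafouta, Y., 2021. A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. arXiv:2111.03738.

Fernando, K., Liverani, C., 2018. Edgeworth expansions for weakly dependent random variables. arXiv:1803.07667.

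Hervé, L., Pène, F., 2010. The Nagaev–Guivarc'h method via the Keller–Liverani theorem. Bull. Soc. Math. France 138. arXiv:0901.4617.

Kato, T., 1976. Perturbation Theory for Linear Operators, 2nd ed. Springer, Berlin.

Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Teor. Veroyatnost. i Primenen. 2, 389–416.

Nagaev, S.V., 1961. More exact statements of limit theorems for homogeneous Markov chains. Teor. Veroyatnost. i Primenen. 6, 67–86.

Orsingher, E., De Gregorio, A., 2007. Random flights in higher spaces. J. Theoret. Probab. 20, 769–806.

Proesmans, K., Toral, R., Van den Broeck, C., 2018. Phase transitions in persistent and run-and-tumble walks. arXiv:1808.09715.

Simon, B., 2005. Trace Ideals and Their Applications, 2nd ed. Amer. Math. Soc., Providence.

Szegő, G., 1975. Orthogonal Polynomials, 4th ed. Amer. Math. Soc., Providence.

Szewczak, Z.S., 2008. Edgeworth expansions in operator form. Statist. Probab. Lett. 78. arXiv:0712.4199.
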